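# Probabilistic learning with ordinal-bounded memory: exact thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carlucci, Jain and Stephan studied incremental learners that count down from an ordinal notation whenever their example memory reaches a new maximal size. They proved that bound $b$ gives more learning power than bound $a$ whenever $a<_{\mathcal O}b$. We determine how far this hierarchy survives if the learner with bound $a$ may toss coins and need only succeed with probability $p$. For each $b$ we exhibit an indexed family that is deterministically learnable with bound $b$, but is not learnable with bound $a$ with any probability above an explicit rational number $\rho$. This number is computed from the Cantor normal forms of the two ordinals. If $a$ and $b$ lie on a common path of notations with computable addition, then $\rho$ is optimal: every class learnable with bound $b$ is learnable with bound $a$ with probability $\rho$, and teams have the same threshold. For $\alpha+1$ against $\alpha$ we get $\rho=n/(n+1)$, where $n$ counts the infinite terms of $\alpha$ with multiplicity. For arbitrary notations, the thresholds that occur are exactly the reals in $[0,1]$ with a $\Sigma^0_3$ left cut. All of them occur between notations for $\omega^2$.

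*Keywords:* Inductive Inference, Bounded Example Memory, Constructive Ordinals, Probabilistic Learning, Team Learning

## 1. Introduction

An incremental learner reads positive examples of a language one at a time and cannot return to earlier ones. It knows the past only through its last hypothesis and the examples it has chosen to keep. These two stores obey different rules. The hypothesis can encode any finite amount of information, but it must eventually stop changing. The stored examples may change forever, but their number is limited.

Lange and Zeugmann [11] introduced this model within Gold's framework [8], and showed that $k+1$ stored examples are better than $k$. Carlucci, Jain and Stephan [4] continued the hierarchy into the transfinite, using ordinal counters in the manner of Freivalds and Smith [7]. A learner with bound $a$ starts with the notation $a$ in its counter, and lowers the counter whenever its example memory is larger than ever before. The resulting criterion is $\mathbf{OBem}_a$. The General Hierarchy Theorem of [4] says that $\mathbf{OBem}_a\subset\mathbf{OBem}_b$ whenever $a<_{\mathcal O}b$.

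We ask whether this separation persists when the weaker learner is probabilistic. A small example shows that it cannot persist entirely. Once it starts storing examples, a learner with bound $\omega\cdot2$ passes through at most two phases, and each begins with the announcement of a finite memory size. A learner with bound $\omega$ can afford only one announcement. So it tosses a coin to choose the phase in which it will use example memory. During the other phase it keeps the examples inside its hypothesis. This causes mind changes, but they are harmless unless that phase lasts forever. Thus $\omega$ simulates $\omega\cdot 2$ with probability $1/2$.

Let the *threshold* $\theta(b,a)$ be the supremum of the $p$ such that every class in $\mathbf{OBem}_b$ can be learned with bound $a$ and success probability $p$. We prove two main results.

The first (Theorem 12) is that $\theta(b,a)\le\rho$ for all notations, where $\rho$ is an explicit rational number depending only on the two ordinals. Equality holds if $a$ and $b$ lie below a common *additive* notation, that is, one below which ordinal addition is always defined and is computable. Every pair of constructive ordinals has such notations. Here are some values.

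| deterministic bound | probabilistic bound | $\rho$ |
|---|---|---|
| $k+1$, finite | $k$ | $0$ |
| $\omega+1$ | $\omega$ | $1/2$ |
| $\omega\cdot x$ | $\omega\cdot y$, with $y<x<\omega$ | $y/x$ |
| $\omega^2$ | $\omega\cdot y$, with $y<\omega$ | $0$ |
| $\omega^2+\omega+1$ | $\omega^2+\omega$ | $2/3$ |
| $\omega^2\cdot3+\omega\cdot2$ | $\omega^2\cdot2+\omega$ | $3/5$ |

We have $\rho<1$ whenever $b$ denotes the larger ordinal, so the separation of [4] follows.

The second result (Theorem 17) concerns arbitrary notations. It is shown in [4], following an idea of Ambainis [1], that the criteria depend on the notation from $\omega^2$ on. We find the full extent of this dependence for thresholds: they are exactly the reals in $[0,1]$ whose left cut is $\Sigma^0_3$. Each such real other than $1$ occurs with $a<_{\mathcal O}b$. In particular, the probability at which an instance of the hierarchy breaks down can be irrational, and even noncomputable.

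Both results rest on a reduction of the learning problem to a game on two well-orders (Theorem 8). The hard class in this reduction uses the classes of [11] as components, labelled by ordinals as in [4]. The witnesses of [4] are not sufficient, since they can be learned with probability $1/2$ without any example memory (Remark 6).

Probabilistic and team inference have a long history; see Pitt [12], Jain and Sharma [9] for languages, and the survey [2]. Freivalds, Kinber and Smith [6] compared probabilistic and deterministic learners under limits on long-term memory. Recent work on bounded memory includes [10]. We know of no earlier comparison of the ordinal memory hierarchy with probabilistic learners or teams.

## 2. Preliminaries

We fix terminology and collect the facts about ordinal notations that the proofs use.

### 2.1. Notation and terminology

We follow [13] for computability theory. A language is an r.e. subset of $\mathbf N$, and $W_j$ is the language with index $j$. The function $\mathsf{pad}$ is computable and injective, and $W_{\mathsf{pad}(j,y)}=W_j$. By means of it a learner can *record* finite information in its hypothesis.

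A text for $L$ is an infinite sequence over $L\cup\{\#\}$ in which every element of $L$ occurs. We write $\mathrm{content}(\sigma)$ for the set of numbers in a sequence $\sigma$, and $|\sigma|$ for its length. An indexed family is an effectively listed class of languages with uniformly decidable membership. A real is $\Sigma^0_3$ if the set of rationals strictly below it is $\Sigma^0_3$.

### 2.2. Ordinals and their notations

Every ordinal $\mu$ is uniquely a sum $\omega^{\gamma_1}+\dots+\omega^{\gamma_n}$ with $\gamma_1\ge\dots\ge\gamma_n$ and $n\geq 0$. This divides $\mu$ into $n$ consecutive intervals, which we call its *terms*.

We write $\mathcal O[a]$ for the ordinal denoted by $a$ in Kleene's system $\mathcal O$. We use the following facts [13, Chapter 11]. The set $\{u:u<_{\mathcal O}a\}$ is r.e., uniformly in $a\in\mathcal O$. It is well-ordered by $<_{\mathcal O}$ and has exactly one notation for each ordinal below $\mathcal O[a]$.

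Let $u+n$ denote the $n$-fold successor of the notation $u$. Every notation can be decomposed effectively as $u=\lambda(u)+\mathrm{fin}(u)$, where $\lambda(u)$ denotes zero or a limit and $\mathrm{fin}(u)\in\mathbf N$. Put
$$\Lambda(a)=\{u\le_{\mathcal O}a:\mathrm{fin}(u)=0\},\qquad \Lambda^-(a)=\Lambda(a)-\{\lambda(a)\}.$$
If $u<_{\mathcal O}w$ are both in $\Lambda(a)$, then $u+n<_{\mathcal O}w$ for all $n$.

An *effective well-order* is an r.e. set with a well-ordering that can be decided for any two of its elements. The sets $\Lambda(a)$ and $\Lambda^-(a)$ are examples. The converse is a standard use of effective transfinite recursion.

**Lemma 1.** *For every effective well-order $W$ of type $\zeta$ there are a notation $a$ for $\omega\cdot\zeta$ and a computable order isomorphism from $W$ onto $\Lambda^-(a)$.*

**Proof.** Order $W\times\mathbf N$ lexicographically and add a greatest point $\infty$. In this order we can recognize the least point, the successors and the limits, and we can compute predecessors. For a limit point $x$ we obtain an increasing cofinal sequence $x_0,x_1,\ldots$ by enumerating the smaller points and keeping each new maximum.

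The Recursion Theorem gives a partial computable $g$ that maps the least point to $1$, the successor of $x$ to $2^{g(x)}$, and a limit $x$ to $3\cdot5^e$, where $e$ is a program for $n\mapsto g(x_n)$. By transfinite induction, $g(x)$ is a notation for the rank of $x$, and the notations below it are the $g(y)$ with $y<x$. Take $a=g(\infty)$ and the map $w\mapsto g(w,0)$. ∎

Call a notation $a^*$ *additive* if $\mathcal O[a^*]$ is a power of $\omega$ and, given $u,w<_{\mathcal O}a^*$, one can compute the notation below $a^*$ for $\mathcal O[u]+\mathcal O[w]$. Subtraction on the left is then computable by search.

Additive notations exist for arbitrarily large constructive ordinals. Indeed, take a computable well-order of type $\gamma$. The finite non-increasing sequences over it, read as Cantor normal forms, make up an effective well-order of type $\omega^\gamma$ with computable addition. Lemma 1 turns this into a notation for $\omega^{1+\gamma}$. That notation is additive, because $(x,n)+(y,m)$ equals $(x+y,m)$ if $y\ne0$, and $(x,n+m)$ if $y=0$.

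## 3. Probabilistic Ordinal Bounded Example Memory Learning

A *state* is a triple $(j,S,u)$ consisting of a hypothesis, a finite set of examples and a counter. A learner is a partial computable map from a state and a datum to a new state, together with an initial hypothesis $j_0$.

**Definition 2 (Ordinal bounded example memory, [4]).** *Let $a\in\mathcal O$. The run of a learner on $x_1,x_2,\ldots$ is the sequence of states $(j_n,S_n,a_n)$ that it produces from $(j_0,\emptyset,a)$. Its peak at step $n$ is $\max_{i\le n}\operatorname{card}S_i$. The run is legal if every step is defined and the following hold.*

1. $S_{n+1}\subseteq S_n\cup\{x_{n+1}\}$.
2. *If the peak rises at step $n+1$, then $a_{n+1}<_{\mathcal O}a_n$. Otherwise $a_{n+1}=a_n$.*

*A run on a text for $L$ is successful if it is legal and $j_n$ converges to an index for $L$. A class is in $\mathbf{OBem}_a$ if some learner is successful on every text for each of its members.*

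The peak rises by at most one in each step of a legal run.

**Definition 3 (Probabilistic learners and teams).** *A probabilistic learner may toss fresh fair coins while computing each new state. A class is in $\mathbf{Prob}_p\mathbf{OBem}_a$ if some probabilistic learner with bound $a$ is successful with probability at least $p$ on every text for each of its members. A class is in $[r,m]\mathbf{OBem}_a$ if there are $m$ deterministic learners with bound $a$, at least $r$ of which are successful on each such text. We put*
$$\theta(b,a)=\sup\{p\in[0,1]:\mathbf{OBem}_b\subseteq\mathbf{Prob}_p\mathbf{OBem}_a\}.$$

The text is fixed independently of the coins. We regard all the coins as one infinite binary sequence $\xi$, of which each step reads its own infinite part. A probabilistic learner can pick a team member uniformly and record its choice, so
$$[r,m]\mathbf{OBem}_a\subseteq\mathbf{Prob}_{r/m}\mathbf{OBem}_a.\tag{1}$$

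## 4. Reduction to a Game

Let $P$ and $Q$ be effective well-orders. We call their elements *requests* and *tickets*, respectively. An adversary presents requests in descending order. A randomized player answers each with a ticket or passes, and the tickets must also descend.

Formally, a *request sequence* is a nonempty, finite, strictly descending sequence in $P$. A *table* is a function from coin sequences to $Q\cup\{\text{pass}\}$ that depends on finitely many coins and is given as a finite list. A *strategy* is a partial computable map that assigns a table $T_s$ to every request sequence $s$, subject to the following condition:

> $(*)$ If $s$ is a proper prefix of $s'$, and $T_s(\xi)$ and $T_{s'}(\xi)$ are both tickets, then $T_{s'}(\xi)<T_s(\xi)$.

The value $T_s(\xi)$ is the answer to the last request of $s$. The *rate* of a strategy is $\inf_s\Pr[T_s\ne\text{pass}]$, or $1$ if $P$ is empty. Let $v(P,Q)$ be the supremum of the rates of all strategies.

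For $a,b\in\mathcal O$ define
$$P_{b,a}=\begin{cases}\Lambda(b)&\text{if }\mathrm{fin}(b)>\mathrm{fin}(a),\\ \Lambda^-(b)&\text{otherwise,}\end{cases}\qquad\qquad Q_a=\Lambda^-(a).$$
We shall prove that $\theta(b,a)=v(P_{b,a},Q_a)$. We first turn strategies into learners. The device of splitting a simulated memory between the hypothesis and the example memory comes from the Extraction Lemma of [4].

**Lemma 4 (Simulation Lemma).** *If there is a strategy of rate $q$ for $(P_{b,a},Q_a)$, then $\mathbf{OBem}_b\subseteq\mathbf{Prob}_q\mathbf{OBem}_a$. If there are $m$ coin-free strategies such that every request sequence receives a ticket from at least $r$ of them, then $\mathbf{OBem}_b\subseteq[r,m]\mathbf{OBem}_a$.*

**Proof.** Consider a successful run of a learner $M$ with bound $b$. Let $b_n$ and $m_n$ be its counter and its peak after step $n\geq 1$. A *phase* is a maximal interval of steps on which $\lambda(b_n)$ is constant, and this constant is its *label*. There are finitely many phases.

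Within a phase, $m_n+\mathrm{fin}(b_n)$ does not increase. So its value $k$ at the first step of the phase bounds the memory of $M$ throughout the phase. A phase with label $\lambda(b)$ has $k\le\mathrm{fin}(b)$. Call such a phase *free* if $\mathrm{fin}(b)\le\mathrm{fin}(a)$. The labels of the phases that are not free descend in $P_{b,a}$.

The learner $N$ simulates $M$ and outputs a padded version of its hypothesis. In the padding it records the counter of $M$, both peaks, the labels so far, the current $k$, the coins tossed so far, and a finite set $R$. When a phase that is not free begins, $N$ evaluates the strategy on the labels of the non-free phases so far, tossing any coins it still needs. The phase is *served* if the answer is a ticket $w$. A free phase counts as served, with $w=\lambda(a)$.

The memory $S$ of $M$ is kept as the disjoint union of $R$ and the memory $\widehat S$ of $N$. At the first step of every phase, and throughout phases that are not served, $R=S$ and $\widehat S=\emptyset$. At any other step, if $M$ reads $x$ and moves to memory $S'$, then $N$ sets
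$$R'=R\cap S',\qquad \widehat S'=S'-R.$$
This gives $\widehat S'\subseteq\widehat S\cup\{x\}$, as required.

The peak of $N$ can rise only in a served phase, and only to a value $i$ with $1\le i\le k$. Then $N$ sets its counter to $w+(k-i)$. This is below $a$, since either $w<_{\mathcal O}\lambda(a)$, or $w=\lambda(a)$ and $k\le\mathrm{fin}(a)$. It is below the values set earlier in the same phase, since $i$ has grown. It is below the values set in earlier phases, since their $w$ was larger. Hence the run of $N$ is legal.

Suppose that the last phase is served. Then $R$ only shrinks from some step on, and the other recorded items also stabilize. So $N$ converges to a correct index. The run of $M$ does not depend on the coins, and therefore the last phase is served with probability at least $q$. With $m$ coin-free strategies as in the statement, the last phase is served for at least $r$ of the $m$ resulting learners. ∎

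We now define a class for which this simulation is optimal. A *column* is a triple $c=(u,k,h)$ with $u\in\Lambda(b)$ and $k,h\in\mathbf N$. We call $h$ its *height*. Put
$$[c]=\{\langle u,k,h,y\rangle:y\in\mathbf N\}.$$
We call $y$ the *position* of such an element, and write $[c]_{<h'}$ for the elements with position below $h'$.

**Definition 5 (Class $\mathcal H_b$).** *Put $(u_0,k_0)=(\lambda(b),\mathrm{fin}(b))$. A list of columns $c_i=(u_i,k_i,h_i)$, $1\le i\le n$, is admissible if $h_1<\dots<h_n$ and, for each $i$, either $(u_i,k_i)=(u_{i-1},k_{i-1})$ or $u_i<_{\mathcal O}u_{i-1}$. The class $\mathcal H_b$ consists of all languages*
$$[c_n]\ \cup\ \bigcup_{i<n}\big([c_i]_{<h_{i+1}}\cup G_i\big),$$
*where $n\ge1$, the list is admissible, $G_i\subseteq[c_i]$ and $\operatorname{card}G_i\le k_i$.*

Admissibility is r.e., so $\mathcal H_b$ is an indexed family of infinite languages.

**Remark 6.** The witnesses $\mathcal U_{a+1}$ of [4] are learned by a $[1,2]$-team that stores no examples. One member records all data in its hypothesis, and so learns the finite languages. The other reads the infinite languages off a datum with the largest third component. In $\mathcal H_b$, later columns do not reveal the sets $G_i$, and a pair $(u,k)$ may be repeated arbitrarily often. The next lemma uses both features.

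A *stem* consists of an admissible list $c_1,\dots,c_n$, possibly empty, a number $h=h_{n+1}$ above all its heights, and a finite sequence $\sigma$ with
$$\mathrm{content}(\sigma)=\bigcup_{i\le n}\big([c_i]_{<h_{i+1}}\cup G_i\big),$$
where the $G_i$ are as in Definition 5. We refer to the stem as $\sigma$. A pair $(u,k)$ *fits* the stem if the list stays admissible when $c=(u,k,h)$ is appended. In that case $\mathrm{content}(\sigma)\cup[c]\in\mathcal H_b$.

If $(u,k)$ fits, we can form a longer stem. Choose $h'>h$. Append to $\sigma$ a sequence with content $[c]_{<h'}$, followed by $k$ further elements of $[c]$. Add $c$ to the list and replace $h$ by $h'$. The pair $(u,k)$ fits the new stem too. The result of one or more such steps is a *$(u,k)$-extension* of $\sigma$.

**Lemma 7 (Forcing Lemma).** *Let $N$ witness $\mathcal H_b\in\mathbf{Prob}_p\mathbf{OBem}_a$. Let $(u,k)$ fit the stem $\sigma$, where $k\ge1$, and let $q<p$. Then $\sigma$ has a $(u,k)$-extension on which, with probability greater than $q$, the run of $N$ is legal and ends with at least $k$ stored examples.*

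**Proof.** Choose $\delta>0$ and $n\ge1$ with $p-\delta-2/n>q$.

1\. We begin with a probabilistic form of the locking sequence argument of Blum and Blum [3]. Let $\pi$ be a stem that $(u,k)$ fits, let $c$ be the column to be appended, and let $L=\mathrm{content}(\pi)\cup[c]$. For finite sequences $\tau,\eta$ over $[c]$, let $E(\tau,\eta)$ be the event that

- the run on $\pi\tau\eta$ is legal,
- the hypothesis after $\pi\tau$ is an index for $L$, and
- neither the hypothesis nor the counter changes while $\eta$ is read.

Call $\tau$ *locking for $\pi$* if $\Pr[E(\tau,\eta)]\ge p-\delta$ for all $\eta$. Extensions of a locking sequence are locking, because $E(\tau,\tau'\eta)\subseteq E(\tau\tau',\eta)$.

We claim that every $\tau$ has a locking extension. Suppose not, and let $x_1,x_2,\ldots$ enumerate $[c]$. Build a text $\pi\tau\eta_1x_1\eta_2x_2\cdots$ for $L$, choosing each $\eta_i$ so that
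$$\Pr[E(\tau\eta_1x_1\cdots\eta_{i-1}x_{i-1},\eta_i)]<p-\delta.$$
Let $F_l$ be the event that the run on this text is successful, with constant hypothesis and counter from step $l$ on. A counter cannot descend forever, so the events $F_l$ increase to the event of success. Thus $\Pr[F_l]>p-\delta$ for some $l$. But $F_l$ is contained in the displayed event for all large $i$, a contradiction.

2\. We construct random stems $\sigma_0=\sigma,\sigma_1,\dots,\sigma_n$ of the form $\sigma_i=\sigma_{i-1}\tau_iG_i$. Here $\tau_i$ is a fixed sequence, and $G_i$ is a uniformly chosen $k$-element subset of a fixed finite set $Z_i$, listed in increasing order. The sets $G_i$ are independent of each other and of the coins.

Suppose that $\sigma_{i-1}$ has been defined, and write $c_i$ for the column to be appended. There are finitely many possible values of $\sigma_{i-1}$, and all have the same length and the same $c_i$. By part 1, applied repeatedly, one sequence $\tau_i$ is locking for all of them. Extend it so that its content is $[c_i]_{<h'}$ for some $h'$ above the height of $c_i$. Let $y=|\sigma_{i-1}\tau_i|$. Let $Z_i$ consist of $z$ elements of $[c_i]$ with positions at least $h'$, where $z$ is so large that
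$$(y+z+1)^{k-1}\le n^{-2}\binom zk.\tag{2}$$

Let $L_i=\mathrm{content}(\sigma_{i-1})\cup[c_i]$. Let $E_i$ be the event $E(\tau_i,G_i)$ for $\pi=\sigma_{i-1}$, so that $\Pr[E_i]\ge p-\delta$. Let $B_i$ be the event that $E_i$ holds and fewer than $k$ examples are stored after $\sigma_i$.

3\. We show that $\Pr[B_i\cap E_j]\le n^{-2}$ for $i<j$. Fix the coins and all $G_l$ with $l\ne i$. On $B_i$, the hypothesis and the counter after $\sigma_i$ are those after $\sigma_{i-1}\tau_i$, so they do not depend on $G_i$. The memory is a set of fewer than $k$ elements from a fixed set of size at most $y+z$. Hence at most $(y+z+1)^{k-1}$ states occur after $\sigma_i$ on $B_i$.

Two values of $G_i$ that give the same state after $\sigma_i$ give the same hypothesis after $\sigma_{j-1}\tau_j$. They give different languages $L_j$, since $L_j\cap Z_i=G_i$. So at most one of them satisfies $E_j$. The bound now follows from (2).

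4\. Since $B_j\subseteq E_j$, inclusion-exclusion gives
$$\sum_i\Pr[B_i]\le1+\sum_{i<j}\Pr[B_i\cap B_j]<2.$$
So for some $i$ we have $\Pr[E_i-B_i]\ge p-\delta-2/n>q$. By averaging, this probability exceeds $q$ for some fixed values of $G_1,\dots,G_i$. The resulting $\sigma_i$ is the required extension. ∎

**Theorem 8 (Game Theorem).** *For all $a,b\in\mathcal O$ we have $\mathcal H_b\in\mathbf{OBem}_b$ and*
$$\theta(b,a)=v(P_{b,a},Q_a)=\sup\{p:\mathcal H_b\in\mathbf{Prob}_p\mathbf{OBem}_a\}.$$

**Proof.** We first give a learner for $\mathcal H_b$. It records its peak, the columns it has met, and a finite set $D$. The *current* column is the highest one met so far. When a higher column appears, the learner first moves all stored examples into $D$. Data from columns other than the current one are added to $D$. Of the data seen from the current column $(u,k,h)$, it stores the $k$ with the greatest positions, or all if there are fewer.

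When the peak rises to $i$, the learner sets its counter to $u+(k-i)$. The initial counter is $u_0+k_0$. By admissibility, the pair $(u,k)$ changes only when $u$ decreases. So each update lowers the counter, and the run is legal.

The conjecture is the union of $D$, the whole current column, and the sets $[c]_{<h'}$, where $c$ is another column met so far and $h'$ is the next height among the columns met. Let the target $L$ be as in Definition 5. Eventually all its columns have been met. From then on the conjecture is a subset of $L$, and the recorded information changes only finitely often.

Consider an element of $L\cap[c_i]$, with $i<n$, that never enters $D$. Then $L\cap[c_i]$ has at least $k_i$ elements with greater positions. Since $\operatorname{card}G_i\le k_i$, the element lies in $[c_i]_{<h_{i+1}}$. So the final conjecture is $L$, and $\mathcal H_b\in\mathbf{OBem}_b$.

By Lemma 4, it now suffices to prove the following. If $N$ witnesses $\mathcal H_b\in\mathbf{Prob}_p\mathbf{OBem}_a$ and $q$ is rational with $0\le q<p$, then some strategy has rate at least $q$.

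We define stems $\sigma_s$ and tables $T_s$ by recursion on $s$, starting from the empty stem for the empty sequence. Let $s'$ be $s$ followed by the request $u$. Choose $k$ as follows.

- If $u=\lambda(b)$, then $s$ is empty and $\mathrm{fin}(b)>\mathrm{fin}(a)$. Put $k=\mathrm{fin}(b)$.
- Otherwise, take $k>|\sigma_s|+\mathrm{fin}(w)$ for $w=a$ and for each of the finitely many counter values $w$ used to define the tables of the prefixes of $s$.

In both cases $k\geq1$ and $(u,k)$ fits $\sigma_s$. Search for a $(u,k)$-extension $\sigma_{s'}$ of $\sigma_s$ and finitely many computations of $N$ on it, of total probability greater than $q$, that are legal and end with at least $k$ stored examples. Legality of a finite computation is r.e., so the search ends by Lemma 7. If $\xi$ yields one of these computations, with final counter $w'$, put $T_{s'}(\xi)=\lambda(w')$. Otherwise the table passes.

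It remains to check that $\lambda(w')\in Q_a$ and that $(*)$ holds. Let $w$ be either $a$, or the counter value that defined an earlier ticket for the same $\xi$. After having the value $w$, the counter has been lowered more than $\mathrm{fin}(w)$ times. In the first case this is because $k>\mathrm{fin}(a)$. In the second it is because the peak after $\sigma_s$ is at most $|\sigma_s|$. Hence $\lambda(w')<_{\mathcal O}\lambda(w)$, which gives both assertions. ∎

## 5. General Threshold Theorem

We now bound the value of the game in terms of order types.

**Definition 9 (Ratio of two ordinals).** *If $\mu\le\nu$, let $\rho(\mu,\nu)=1$. If $\mu>\nu$, write*
$$\mu=\omega^\gamma\cdot x+\mu',\qquad\nu=\omega^\gamma\cdot y+\nu',$$
*with $1\le x<\omega$, $0\le y\le x$ and $\mu',\nu'<\omega^\gamma$. Put $f=1-\rho(\mu',\nu')$ and*
$$\rho(\mu,\nu)=\min\left\{\frac yx,\ \frac{1+(y-1)f}{1+xf}\right\}.$$

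The recursion ends because $\mu'$ has fewer terms than $\mu$. The value is a rational number in $[0,1]$. For $\mu>\nu$, induction shows that it is less than $1$, and it is $0$ exactly when $y=0$.

Call a set of terms of $\mu$ *$\nu$-small* if its union has order type at most $\nu$. The next lemma identifies $\rho$ as the optimum of a fractional covering problem. The problem of covering each point just once is classical and is governed by the natural sum of ordinals; see Carruth [5].

**Lemma 10 (Covering Lemma).**

1. *If a random $\nu$-small set contains each term of $\mu$ with probability at least $q$, where $q\le 1$, then $q\le\rho(\mu,\nu)$.*
2. *If $r/m\le\rho(\mu,\nu)$, then there are $m$ $\nu$-small sets such that each term of $\mu$ lies in at least $r$ of them.*

**Proof.** We use induction on the number of terms of $\mu$. Both parts are trivial if $\mu\le\nu$. Otherwise use the notation of Definition 9. Call the $x$ terms of type $\omega^\gamma$ *leading* and the others *minor*.

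A $\nu$-small set has at most $y$ leading terms. A set with fewer than $y$ leading terms is always $\nu$-small. A set with exactly $y$ leading terms is $\nu$-small if and only if its minor terms form a $\nu'$-small set.

For part 1, let $t$ be the probability of having exactly $y$ leading terms. The expected number of leading terms gives
$$xq\le y-1+t\le y.$$
We also have
$$q\le1-tf.$$
This is trivial if $tf=0$. Otherwise, condition on having exactly $y$ leading terms. By the induction hypothesis some minor term is then missing with probability at least $f$, which gives the inequality.

The first display gives $q\le y/x$. Multiplying $xq\le y-1+t$ by $f$ and adding the second display gives $q(1+xf)\le1+(y-1)f$.

For part 2, if $y=0$ then $r=0$, and empty sets suffice. So let $y\ge1$, and put
$$m'=\max\{0,\ rx-m(y-1)\}.$$
Since $rx\le my$, we have $m'\le m$. Give $y$ leading terms to each of $m'$ sets, and $y-1$ to each of the others. Fill the sets one after another, taking the leading terms in cyclic order. At least $rx$ terms are handed out, so each leading term is used at least $r$ times.

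Give all minor terms to the $m-m'$ sets of the second kind. Each minor term must then be covered $r'=r-(m-m')$ more times. If $r'\le0$, we are done. Otherwise $m'\ge r'>0$, so $m'=rx-m(y-1)$. The inequality $r(1+xf)\le m(1+(y-1)f)$ now reads $m-r\ge fm'$. Equivalently, $r'/m'\le1-f=\rho(\mu',\nu')$. The induction hypothesis supplies the minor terms for the $m'$ sets of the first kind. ∎

A strategy may answer only some of the requests in a term, and its choices may depend on the whole history. The next lemma shows that this freedom is of no help.

**Lemma 11.** *If $P$ and $Q$ have order types $\mu$ and $\nu$, then $v(P,Q)\le\rho(\mu,\nu)$.*

**Proof.** Identify $P$ with $\mu$ and $Q$ with $\nu$. Fix a strategy of rate $q$. Let $X_s(\xi)$ be the last ticket issued along $s$, or $\nu$ if there is none. The random ordinal $X_s$ has finitely many values, and it does not increase when $s$ is extended. Write $\lfloor X\rfloor_\gamma$ for the largest ordinal of the form $\omega^\gamma\cdot\zeta$ that is at most $X$.

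*Claim.* Let $I=[\delta,\delta+\omega^\gamma)\subseteq\mu$ and $\varepsilon>0$. Let $s$ be empty, or a request sequence lying above $I$. Then $s$ has an extension $s'$ by requests from $I$ such that
$$\Pr\big[\lfloor X_{s'}\rfloor_\gamma<\lfloor X_s\rfloor_\gamma\big]\ge q-\varepsilon.$$

We use induction on $\gamma$. For $\gamma=0$, append the request $\delta$.

Let $\gamma>0$. As $X_s$ has finitely many values, there are $\beta<\gamma$ and $K\ge1$ such that always $X_s<\lfloor X_s\rfloor_\gamma+\omega^\beta\cdot K$. Take $n\ge2K/\varepsilon$. The interval $I$ contains $n$ consecutive intervals of type $\omega^\beta$. Apply the induction hypothesis to them from the highest to the lowest, each time with $\varepsilon/2$, and call the result $s'$.

Let $Y$ be the number of these $n$ applications during which $\lfloor X\rfloor_\beta$ drops. Then
$$n(q-\varepsilon/2)\le\mathbf E[Y]\le K+n\Pr[Y\ge K],$$
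so $\Pr[Y\ge K]\ge q-\varepsilon$. As long as $\lfloor X\rfloor_\gamma$ does not drop, $\lfloor X\rfloor_\beta$ has at most $K$ possible values, so it drops at most $K-1$ times. This proves the Claim.

Now let $\mu=\omega^{\gamma_1}+\dots+\omega^{\gamma_l}$ with non-increasing exponents. Apply the Claim to the terms numbered $l,l-1,\dots,1$ in turn. Let $X^i$ be the value of $X$ after term $i$ has been treated, and let $X^{l+1}=\nu$. Thus $X^1\le\dots\le X^{l+1}$. Put
$$J=\{i:\lfloor X^i\rfloor_{\gamma_i}<\lfloor X^{i+1}\rfloor_{\gamma_i}\}.$$
Each $i$ lies in $J$ with probability at least $q-\varepsilon$.

We check that $J$ is always $\nu$-small. Let $\zeta_i$ be the sum of the $\omega^{\gamma_j}$ with $j\in J$ and $j<i$. We show by induction that $\zeta_i\le X^i$. This is clear for $i=1$, and the step is clear if $i\notin J$. Let $i\in J$. Since $\zeta_i$ is a multiple of $\omega^{\gamma_i}$,
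$$\zeta_{i+1}=\zeta_i+\omega^{\gamma_i}\le\lfloor X^i\rfloor_{\gamma_i}+\omega^{\gamma_i}\le X^{i+1}.$$
So $\zeta_{l+1}\le\nu$. Lemma 10 gives $q-\varepsilon\le\rho(\mu,\nu)$, and $\varepsilon$ was arbitrary. ∎

**Theorem 12 (General Threshold Theorem).** *Let $a,b\in\mathcal O$, with $\mathcal O[a]=\omega\cdot\alpha+\mathrm{fin}(a)$ and $\mathcal O[b]=\omega\cdot\beta+\mathrm{fin}(b)$. Put*
$$\rho=\begin{cases}\rho(\beta+1,\alpha)&\text{if }\mathrm{fin}(b)>\mathrm{fin}(a),\\ \rho(\beta,\alpha)&\text{otherwise.}\end{cases}$$

1. *For every $p>\rho$, we have $\mathcal H_b\in\mathbf{OBem}_b-\mathbf{Prob}_p\mathbf{OBem}_a$.*
2. *Suppose that $a$ and $b$ lie below a common additive notation, or that $\mathcal O[b]<\omega^2$. Then*
$$\mathbf{OBem}_b\subseteq\mathbf{Prob}_p\mathbf{OBem}_a\iff p\le\rho,$$
$$\mathbf{OBem}_b\subseteq[r,m]\mathbf{OBem}_a\iff r/m\le\rho.$$

**Proof.** The arguments of $\rho$ in the statement are the order types $\mu$ and $\nu$ of $P_{b,a}$ and $Q_a$. So part 1 follows from Theorem 8 and Lemma 11. Together with (1), it gives both implications from left to right in part 2.

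Let $r/m\le\rho$, and take $\nu$-small sets $J_1,\dots,J_m$ from Lemma 10. The union of each $J_i$ is isomorphic to an initial segment of $Q_a$. We claim that this isomorphism is computable.

If $\mathcal O[b]<\omega^2$, it is a finite function. Otherwise, on each term it maps the notation for $\omega\cdot\delta+\omega\cdot\zeta$ to the notation for $\omega\cdot\delta'+\omega\cdot\zeta$, where $\delta$ and $\delta'$ are constants of the term. This is one left subtraction and one addition below the additive notation. The term containing a request is found by finitely many comparisons. This proves the claim.

Let the $i$-th strategy answer a request in the union of $J_i$ by its image, and pass on all other requests. These strategies use no coins, and every request receives a ticket from at least $r$ of them. Lemma 4 gives $\mathbf{OBem}_b\subseteq[r,m]\mathbf{OBem}_a$. Since $\rho$ is rational, we may take $r/m=\rho$, and (1) gives the probabilistic inclusion. ∎

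Part 1 remains true if the probabilistic learner has an arbitrary oracle. The strategy extracted from it is then computable in that oracle, and the proof of Lemma 11 does not use computability.

**Corollary 13.** *Let $\mathcal O[a]<\mathcal O[b]$, and let $\rho$ be as in Theorem 12.*

1. *We have $\theta(b,a)\le\rho<1$.*
2. *We have $\rho=0$ if and only if $\mathcal O[a]$ is finite or $\mathcal O[b]\ge\mathcal O[a]\cdot\omega$.*
3. *If $\mathcal O[b]=\mathcal O[a]+1$ and $\mathcal O[a]$ has $n$ infinite terms, then $\rho=n/(n+1)$.*

**Proof.** The assumption gives $\mu>\nu$, and hence part 1. In Definition 9 we have $y=0$ exactly when $\nu=0$ or $\mu\ge\nu\cdot\omega$. This translates into part 2.

In part 3, $\nu$ has $n$ terms and $\mu=\nu+1$. The $\nu$-small sets are exactly the proper subsets of the $n+1$ terms of $\mu$. Omitting a random term shows that $\rho\ge n/(n+1)$, by Lemma 10(1). If $\rho=r/m$, then counting the terms in the sets of Lemma 10(2) gives $r(n+1)\le mn$. ∎

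## 6. Dependence on notations

Some hypothesis on the notations is needed in Theorem 12(2). Proposition 17 of [4] provides, for each $a$, a notation $b$ for $\omega^2$ with $\mathbf{OBem}_b\not\subseteq\mathbf{OBem}_a$. We first extend this to all positive probabilities. The idea of letting finite parts of a notation grow during a diagonalization is taken from [1, 4].

We build effective well-orders $U$ out of finite nonempty *blocks* $U_0<U_1<\cdots$. Each block starts with one point, and new points are always put at the bottom of their block. So the place of a point in its block, counted from the top, is known when the point is created. If every block stays finite, $U$ has type $\omega$.

**Proposition 14.** *For every $a\in\mathcal O$ there is a notation $b$ for $\omega^2$ with $\theta(b,a)=0$.*

**Proof.** Let $z=\langle e,n\rangle$. Add a point to $U_z$ whenever the following has been verified for the descending list of its present points:

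- program $e$ outputs tables for all nonempty prefixes of the list,
- their tickets belong to $Q_a$ and satisfy $(*)$, and
- each table gives a ticket with probability at least $1/(n+1)$.

If $U_z$ became infinite, then with probability at least $1/(n+1)$ infinitely many of these tables would give a ticket. This would be an infinite descending sequence in $Q_a$. So all blocks are finite. A strategy $e$ of rate at least $1/(n+1)$ would make $U_z$ infinite, and hence $v(U,Q_a)=0$. Apply Lemma 1 to $U$, and then Theorem 8. ∎

To realize other thresholds we need a way to approximate $\Sigma^0_3$ reals. Descriptions of this kind are due to Zheng and Weihrauch [14]. We include a short proof.

**Lemma 15.** *Every $\Sigma^0_3$ real $\vartheta\in[0,1]$ equals $\liminf_n\vartheta_n$, where $\vartheta_n$ is the eventual value of $\vartheta_{n,0},\vartheta_{n,1},\ldots$ for a computable array of rationals in $[0,1]$.*

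**Proof.** There is a set $F$, r.e. in the Halting Problem, such that a rational $q\in[0,1]$ is below $\vartheta$ exactly when some pair $(q,l)$ is outside $F$. Identify these pairs with natural numbers $i$, and let $q_i$ be the first component of $i$. Then $\vartheta=\sup(\{0\}\cup\{q_i:i\notin F\})$.

The set $F$ is infinite, as it contains all pairs $(1,l)$. Let $g$ enumerate it without repetitions, computably in the Halting Problem. Put
$$\vartheta_n=\max\big(\{0\}\cup\{q_i:i<g(n),\ i\notin\{g(0),\dots,g(n)\}\}\big).$$
Since $g(n)\to\infty$, we have $\liminf_n\vartheta_n\ge\vartheta$. There are infinitely many $n$ such that all later values of $g$ exceed $g(n)$, and for these $\vartheta_n\le\vartheta$. The Limit Lemma supplies the array. ∎

Write $V\cdot d$ for the order consisting of $d$ consecutive copies of $V$.

**Lemma 16.** *Let $\vartheta\in[0,1]$ be $\Sigma^0_3$ and let $d\ge1$. There are effective well-orders $U$ and $V$ of type $\omega$ with $v(U,V)=v(U,V\cdot d)=\vartheta$.*

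**Proof.** We build the blocks $U_z$ and $V_z$ by a finite injury construction, keeping $\operatorname{card}V_z\le\operatorname{card}U_z$. Take $\vartheta_{n,t}$ from Lemma 15. There is a requirement $R_{n,e}$ for each $n\ge1$ and $e\le n$, and the requirements are ordered lexicographically.

A requirement may own a block number $z$, together with a guess at $\vartheta_n$. To *cancel* it means to fill $V_z$ up to the size of $U_z$ and to abandon $z$ for good. Cancelling a requirement that owns no block has no effect.

1\. *Construction.* At stage $t$, find the first of the first $t$ requirements that needs attention, if there is one. Cancel all later requirements, and then let it act. Requirement $R_{n,e}$ needs attention in two cases.

(a) It owns no block, or its guess differs from $\vartheta_{n,t}$.

It acts by cancelling itself and taking a block number larger than all numbers used so far. Its guess becomes $\vartheta_{n,t}$, and its count of rounds is set to zero.

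(b) Case (a) fails, it owns $z$, and it has played fewer than $n$ rounds. Moreover, within $t$ steps program $e$ outputs tables for all nonempty prefixes of the descending list of the present $U_z$, and all tickets in these tables are already points of $V\cdot d$.

It acts by playing a *round*. Choose $y\ge z$ that bounds the block numbers of all these tickets, and count $y$ as used. Put
$$K=\sum_{z'\le y}\operatorname{card}V_{z'},\qquad \ell=n(K+1).$$
Add $\ell$ points to $U_z$ and $\lceil\vartheta_{n,t}\,\ell\rceil$ points to $V_z$.

By induction, each requirement acts only finitely often. It ends up owning a block permanently, with the guess $\vartheta_n$. Each block is owned at most once and is enlarged finitely often. So $U$ and $V$ have type $\omega$. Since $v(U,V)\le v(U,V\cdot d)$, it remains to prove two inequalities.

2\. *We show that $v(U,V\cdot d)\le\vartheta$.* Let program $e$ be a strategy of rate $q$, and let $n\ge\max\{e,1\}$. Let $z$ be the permanent block of $R_{n,e}$. The requirement plays all $n$ rounds with this block, since the tables and tickets awaited in (b) eventually appear.

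Present the final $U_z$ to the strategy in descending order. The points then arrive in the order of the rounds that created them. Let $A_j$ be the event that some point of round $j$ receives a ticket from a copy of $V$ that supplied no ticket before the points of round $j$. Each copy is new in at most one round, so $\sum_j\Pr[A_j]\le d$. Fix $j$ with $\Pr[A_j]\le d/n$, and let $y,K,\ell$ be the values chosen in round $j$.

Suppose that $A_j$ fails and that some point of round $j$ receives a ticket. Then there is a last ticket $w$ issued before the points of round $j$, and its block number is at most $y$. The tickets of round $j$ are below $w$ and come from copies used before. By $(*)$, they all lie in the copy containing $w$, and their block numbers are at most $y$.

Immediately after round $j$, the blocks $V_0,\dots,V_y$ have $K+\lceil\vartheta_n\ell\rceil$ points in total. They do not change until round $j+1$, and they never change if $j=n$. This is because earlier requirements no longer act, and later ones take blocks beyond $y$. If $j<n$, all tickets for the points of round $j$ exist before round $j+1$ is played, by (b). So, outside $A_j$, at most $K+\lceil\vartheta_n\ell\rceil$ points of round $j$ receive tickets. Taking expectations gives
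$$q\ell\le\frac dn\,\ell+K+1+\vartheta_n\ell=\Big(\vartheta_n+\frac{d+1}n\Big)\ell.$$
This holds for all large $n$, so $q\le\liminf_n\vartheta_n=\vartheta$.

3\. *We show that $v(U,V)\ge\vartheta$.* Let $0\le q<q'<\vartheta$, where $q$ is a multiple of $2^{-l}$ for some $l$. Blocks that are never owned, or are abandoned, have $\operatorname{card}V_z=\operatorname{card}U_z$. The permanent block of $R_{n,e}$ has $\operatorname{card}V_z\ge\vartheta_n\operatorname{card}U_z$. Hence $\operatorname{card}V_z\ge q'\operatorname{card}U_z$ for all but finitely many $z$.

It follows that the partial sums of $\operatorname{card}V_z-q\operatorname{card}U_z$ tend to infinity. Merge sufficiently many initial blocks into one, in both orders. This needs only finite information. We may then assume that $\operatorname{card}V_z\ge q\operatorname{card}U_z$ for every $z$.

Number the points of each block $0,1,2,\ldots$ from the top. The strategy uses its first $l$ coins to choose $\chi$ uniformly among the multiples of $2^{-l}$ in $[0,1)$. It answers point $i$ of $U_z$ with point $\lfloor qi+\chi\rfloor$ of $V_z$ if
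$$\lfloor q(i+1)+\chi\rfloor>\lfloor qi+\chi\rfloor,$$
and it passes otherwise.

The displayed inequality holds with probability exactly $q$. When it holds, the ticket exists, because $\lfloor q(i+1)+\chi\rfloor\le\operatorname{card}V_z$. The numbers of the tickets issued within a block increase strictly with $i$, so $(*)$ holds. Thus $v(U,V)\ge q$, and $q$ can be taken arbitrarily close to $\vartheta$. ∎

**Theorem 17 (Thresholds for Arbitrary Notations).**

1. *For all $a,b\in\mathcal O$, the real $\theta(b,a)$ is $\Sigma^0_3$.*
2. *Every $\Sigma^0_3$ real in $[0,1]$ equals $\theta(b,a)$ for two notations $a,b$ for $\omega^2$.*
3. *The values $\theta(b,a)$ with $a<_{\mathcal O}b$ are exactly the $\Sigma^0_3$ reals in $[0,1)$. All of them occur with $\mathcal O[b]<\omega^3$.*

**Proof.** For fixed effective well-orders, the statement "program $e$ is a strategy of rate at least $q'$" is $\Pi^0_2$ in $e$ and the rational $q'$. It says that, whenever $s$ is seen to be a request sequence, the tables for its prefixes and their tickets eventually appear and pass finitely many decidable checks. By Theorem 8, $q<\theta(b,a)$ holds exactly when this statement is true for some $e$ and some $q'>q$. This proves part 1.

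For part 2, take $U$ and $V$ from Lemma 16 with $d=1$. Lemma 1 gives notations $b$ and $a$ for $\omega^2$ such that $P_{b,a}$ and $Q_a$ are computably isomorphic to $U$ and $V$. Apply Theorem 8.

For part 3, the value $1$ is excluded by Corollary 13. Let $\vartheta\in[0,1)$ be $\Sigma^0_3$. Choose a power of two $d$ with $1-1/d\ge\vartheta$, and take $U$ and $V$ from Lemma 16. Let $W$ be $V\cdot d$ followed by $U$. Lemma 1, applied to $W$, gives a notation $b$ for $\omega^2\cdot(d+1)$. Let $a<_{\mathcal O}b$ be the image of the least point of $U$. Then $P_{b,a}$ and $Q_a$ are computably isomorphic to $W$ and $V\cdot d$. So
$$\theta(b,a)=v(W,V\cdot d)\le v(U,V\cdot d)=\vartheta.$$

For the reverse inequality, take a strategy of rate $q$ for $(U,V)$. Use it to answer the requests in $U$ with tickets from the top copy of $V$. For the remaining requests, choose one of the $d$ copies uniformly at random.

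- Pass on requests in the chosen copy.
- Answer a request in a higher copy by the same point one copy lower.
- Answer a request in a lower copy by itself.

The tickets descend, and the rate is at least $\min\{q,1-1/d\}$. As $q$ can be arbitrarily close to $\vartheta$, we get $\theta(b,a)=\vartheta$. ∎

## 7. Conclusion

The success probability needed to separate two levels of the ordinal memory hierarchy is the value of a game on their limit notations. For each $b$, the single indexed family $\mathcal H_b$ attains this value against every bound $a$. Below an additive notation the value is the rational number of Theorem 12, and for teams only the success ratio matters. There, randomization gives no general simulation with positive probability exactly when the smaller bound is finite, or the larger is at least its product with $\omega$. Over arbitrary notations the thresholds fill out the $\Sigma^0_3$ reals in $[0,1]$.

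We have compared deterministic learners with probabilistic ones. It remains open when $\mathbf{Prob}_p\mathbf{OBem}_b\subseteq\mathbf{Prob}_q\mathbf{OBem}_a$ holds for $p<1$. One may also ask whether the ordinal versions of feedback learning proposed in [4] have thresholds of the same form.
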